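# LINEAR COMPLEMENTARITY PROBLEMS AND GAMES ON PLANAR GRAPHS SOLVABLE BY A POLYNOMIALLY BOUNDED ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ and $Y$ be rational Z-matrices with nonnegative row sums, such that every matrix assembled from corresponding rows of the two is nonsingular. Let $S$ be a diagonal matrix of signs. The linear complementarity problem defined by $SYX^{-1}S$ reduces to a linear program when $S=I$, but for general $S$ it encodes two-player stochastic games. We show that, given $X$, $Y$ and $S$, it can be solved in polynomial time whenever the graph of $X$ and $Y$, with one extra vertex joined to the rows of positive sum, is planar. The same algorithm solves mean payoff games and parity games on planar graphs in polynomial time. It also computes in polynomial time the values of a simple stochastic game with one target, if the graph is planar once the losing sink is deleted. The algorithm is deterministic and exact. It solves a sequence of linear programs, whose number is bounded by means of Euler's formula.

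AMS Subject Classification: 90C33, 91A15, 68Q25, 05C10

Key Words: Linear complementarity, hidden Minkowski, polynomially bounded, planar graph, mean payoff game, parity game, simple stochastic game

## SIGNIFICANCE AND EXPLANATION

Complementarity problems with a hidden Minkowski matrix are easy. Changing the signs of some rows and the corresponding columns turns them into two-player games, to which the classical polynomial bounds do not apply. We show that planarity restores polynomial solvability, with no restriction on the signs, the size of the coefficients or the treewidth.

## 1. INTRODUCTION

Given an $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem (LCP) is to find $x$ and $y$ with

$$y=q+Mx\ge0,\qquad x\ge0,\qquad y^Tx=0. \tag{1}$$

If $M$ is a P-matrix, that is, if all its principal minors are positive, there is exactly one solution [7]. Two classical polynomially solvable cases involve hidden Minkowski matrices, which are P-matrices of the form $YX^{-1}$ for suitable Z-matrices $X$ and $Y$. (A Z-matrix has nonpositive off-diagonal entries.) If $M$ is hidden Minkowski, one linear program solves (1), as Mangasarian [18] showed. If $M^T$ is hidden Minkowski, $n$ principal pivots suffice, as Pang [21] showed; see also [22].

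Our starting point is a difference between these two results. Let $S$ be diagonal with entries $\pm1$, and consider

$$M=SYX^{-1}S. \tag{2}$$

Pang's theorem still solves the problems defined by $M^T$, for every $S$ (see Section 4). Mangasarian's argument does not extend to $M$. The signs divide the indices between two opponents, and the problems defined by (2) include discounted two-player games, both deterministic and stochastic [12, 14]. Interior point bounds for P-matrices, including the recent ones in [8, 17], depend polynomially on a parameter called the handicap, which can be exponential in the input size.

In this paper we solve the problems defined by (2) in polynomial time when the underlying network is planar (Theorem 3). The argument applies to a wider family of equations on planar graphs. As a result, we obtain polynomial algorithms for mean payoff games and parity games on arbitrary planar graphs (Theorem 4). We also obtain one for simple stochastic games with one target whose graph, without the losing sink, is planar (Theorem 5).

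These games have been studied at length. For general graphs there are pseudopolynomial algorithms for mean payoff games [27], randomized subexponential algorithms for simple stochastic and mean payoff games [16, 2], and quasipolynomial algorithms for parity games [4]. For bounded treewidth there is a polynomial algorithm for parity games [19] and a quasipolynomial one for stochastic games [5]. Planar graphs can have treewidth of order $\sqrt n$, and we know of no earlier polynomial bound for any of the three games on this class.

The method draws on several known ideas. Linear programs over locally consistent probability distributions are a standard relaxation [26]. Refining a discretization where a relaxed solution lies is also familiar [3]. Counting sign changes around vertices and faces goes back to Cauchy's rigidity theorem; see [20] and the discrete index theorem of [11]. The principle that a sufficiently simple proof of uniqueness can yield an algorithm is known from sum-of-squares methods [1]. Our contribution is to show that the sign count remains valid, with a polynomial margin, for distributions that are only locally consistent, and that this forces an adaptive refinement to reach the exact solution in polynomially many steps.

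The rest of the paper is arranged as follows. Section 2 describes the algorithm and gives a sufficient condition for polynomial termination. Section 3 verifies the condition for monotone equations on a planar graph. Section 4 treats the LCP defined by (2), and Section 5 treats the games. Throughout, data are rational, running time is counted in bit operations, and $\|\cdot\|$ is the maximum norm. Standard facts about linear programming, Cramer's rule and continued fractions can be found in [24].

## 2. THE REFINEMENT ALGORITHM

A *local system* has real variables $z_1,\dots,z_m$ and a family of index sets $W$, called *windows*, which cover $\{1,\dots,m\}$. Each window has at most $\kappa$ elements, where $\kappa$ is a fixed constant, and carries a set $R_W\subseteq\mathbb R^W$. A solution is a vector $z$ with

$$z_W\in R_W\quad\text{for every window }W. \tag{3}$$

We assume that each $R_W$ is a Boolean combination of a bounded number of polynomial equations and inequalities of bounded degree. Since the dimension is fixed, one can decide in polynomial time whether a product of rational points and intervals meets $R_W$ [23].

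Suppose that an integer $B\ge1$ is known such that (3) has a rational solution $z^*$ whose coordinates have absolute values less than $2^B$ and denominators at most $2^B$.

For each variable we maintain a finite partition of $(-2^B,2^B)$ into *cells*. A cell is either a rational point or an open interval with rational endpoints. A *state* of $W$ is a choice of one cell for each variable in $W$ such that the product of the cells meets $R_W$. The partitions determine the following linear feasibility problem.

> **(LP)** Find a probability distribution $\mu_W$ on the states of each window $W$, such that any two distributions $\mu_W$ and $\mu_{W'}$ induce the same joint distribution on the cells of the variables in $W\cap W'$.

This problem is feasible, because all the mass can be put on the cells containing $z^*$. A feasible $\mu$ assigns a well-defined mass to every cell of every variable.

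For the analysis, call a cell of $z_j$ *exact* if it equals $\{z_j^*\}$, and *undecided* if it is an open interval containing $z_j^*$. Put

$$a(\mu)=\max_j\Pr(\text{the cell of }z_j\text{ is undecided}),$$

$$b(\mu)=\max_j\Pr(\text{the cell of }z_j\text{ is not exact}).$$

The condition we need is that, for a known integer $\Gamma\ge1$,

$$b(\mu)\le\Gamma\,a(\mu)\quad\text{for all partitions and all feasible }\mu. \tag{4}$$

Condition (4) implies that $z^*$ is the only solution in $(-2^B,2^B)^m$. To see this, make each $\{z_j^*\}$ a cell and put all the mass on the cells containing any given solution. Then $a(\mu)=0$, so $b(\mu)=0$.

The algorithm does not know which cells are undecided. It cuts every interval that receives enough mass.

**Step 0.** (Initialization) Give each variable the single cell $(-2^B,2^B)$.

**Step 1.** (Termination Test) Find a solution $\mu$ of (LP). If every variable has a one-point cell of mass greater than $1/2$, and these points satisfy (3), output them and stop.

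**Step 2.** (Refinement) Treat each open cell of mass at least $1/(2\Gamma)$ as follows. If its length exceeds $4^{-B}$, cut it at its midpoint. Otherwise it contains at most one rational number with denominator at most $2^B$; cut it at that number if there is one. A cut replaces an interval by a point and two open intervals. Go to Step 1.

The rational number in Step 2 is found by continued fractions.

**Theorem 1.** *If condition (4) holds, the algorithm outputs $z^*$ after solving at most $m(3B+2)+1$ linear programs. Its running time is polynomial in $B$, $\Gamma$ and the size of the local system.*

**Proof.** If $a(\mu)<1/(2\Gamma)$, then $b(\mu)<1/2$, and Step 1 outputs $z^*$. Hence every execution of Step 2 cuts an undecided cell.

A variable has at most one undecided cell at a time. After $3B+1$ bisections this cell has length $4^{-B}$. The next cut is at $z_j^*$, and after it the variable never has an undecided cell again. So Step 2 is executed at most $m(3B+2)$ times. Any output is a solution in the box, and therefore equals $z^*$.

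One execution of Step 2 cuts at most $2\Gamma$ cells of each variable. Thus no partition ever has more than $1+4\Gamma m(3B+2)$ cells, and all endpoints have $O(B)$ bits. Since $\kappa$ is fixed, the states can be listed in polynomial time. Problem (LP) then has polynomial size and coefficients $0,\pm1$. ∎

**Remark.** The algorithm may cut many irrelevant cells. What matters is that each round adds only polynomially many cells and advances the binary search for at least one coordinate of $z^*$.

## 3. MONOTONE EQUATIONS ON A PLANAR GRAPH

Let $G$ be a plane triangulation on the vertices $0,1,\dots,n$, where $n\ge3$. Thus $G$ is simple and every face, including the outer one, is a triangle. There are $3n-3$ edges and $2n-2$ faces. We write $j\sim i$ for adjacency and $d_i$ for the degree of $i$. Any simple planar graph on these vertices can be completed to a triangulation in polynomial time by adding edges. In the later sections, instances with $n<3$ can be solved by enumeration, and we ignore them.

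A *term* in the arguments $t_1,\dots,t_d$ is a function of one of the forms

$$r+\sum_kc_kt_k\ \ (c_k\ge0),\qquad \max_{k\in A}(r_k+t_k),\qquad \min_{k\in A}(r_k+t_k),$$

where $A$ is a nonempty subset of $\{1,\dots,d\}$. A *rule* is the maximum or the minimum of two terms. In particular, a term is a rule.

Given a rule $\varphi_i$ for each vertex $i\ne0$ and a number $\varepsilon>0$, consider the equations

$$\varphi_i\big((z_{ij})_{j\sim i}\big)+\varepsilon\sum_{j\sim i}z_{ij}=0\qquad(i=1,\dots,n) \tag{5}$$

in the unknowns $v_1,\dots,v_n$. We distinguish two cases.

* In the *additive* case, $v_0=0$ and $z_{ij}=v_j-v_i$.
* In the *multiplicative* case, $v_0=1$, all $v_i$ are positive, and $z_{ij}=v_j/v_i$.

**Theorem 2.** *(i) In the additive case, (5) has a unique solution, and it can be computed in polynomial time.*

*(ii) In the multiplicative case, suppose that (5) has a rational solution of encoding length at most a given number $B_0$. Then this solution can be computed in time polynomial in $B_0$ and the size of the data.*

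We shall express (5) as a local system and verify condition (4) with $\Gamma=50n^2$. First we settle existence in the additive case.

**Lemma 1.** *In the additive case, (5) has a unique solution. It is rational and has polynomial encoding length.*

**Proof.** Let $\Phi_i(v)$ be the left side of (5). It is continuous and piecewise linear. Each piece is a constant plus $\sum_{j\sim i}c_{ij}(v_j-v_i)$, where $\varepsilon\le c_{ij}\le\bar c$ for a number $\bar c$ determined by the data. Let $\mathcal L$ be the compact set of all linear maps

$$u\mapsto\Big(\sum_{j\sim i}c_{ij}(u_j-u_i)\Big)_{i=1}^n,\qquad u_0=0,\quad \varepsilon\le c_{ij}\le\bar c.$$

Each of these maps is nonsingular. For if $u$ is mapped to zero, a positive maximum or negative minimum of $u$ passes from a vertex to all its neighbors, and eventually to vertex $0$, which is impossible.

Integration along a segment gives $\Phi(v)-\Phi(v')=L(v-v')$ for some $L\in\mathcal L$. By compactness, $\|v-v'\|$ is at most a constant times $\|\Phi(v)-\Phi(v')\|$. So $\Phi$ is injective and has closed range. Its range is open by invariance of domain, and hence is all of $\mathbb R^n$.

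The zero of $\Phi$ solves the nonsingular linear system formed by pieces active there. Cramer's rule bounds its size. ∎

In either case, let $v^*$ be the solution to be found. The local system has a variable $z_{ij}$ for each ordered pair of adjacent vertices, some auxiliary variables, and two kinds of windows.

*Face windows.* For a face with vertices $i,j,l$, the window consists of the six variables on its edges. The constraint says that they are the differences of three numbers or, in the multiplicative case, the ratios of three positive numbers. In the additive case this means that opposite variables sum to zero and $z_{ij}+z_{jl}+z_{li}=0$. In the multiplicative case it means that all six are positive, opposite variables have product one, and $z_{ij}z_{jl}z_{li}=1$.

*Vertex windows.* The degree of a vertex may be large, so we evaluate its equation one argument at a time. Fix $i\ne0$, put $d=d_i$, and let $t_1,\dots,t_d$ be the variables $z_{ij}$ in their cyclic order around $i$. Introduce vectors $h_k=(h_k^1,h_k^2,h_k^3)$ for $k=1,\dots,d$. The first two coordinates are the two terms of $\varphi_i$ restricted to the arguments $t_1,\dots,t_k$, with an empty maximum or minimum read as $0$. The third is $t_1+\dots+t_k$. Then

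$$h_1=g_1(t_1),\qquad h_k=g_k(h_{k-1},t_k)\quad(k=2,\dots,d), \tag{6}$$

where each $g_k$ is piecewise linear and nondecreasing in every argument. Equation (5) becomes

$$\operatorname{opt}(h_d^1,h_d^2)+\varepsilon h_d^3=0, \tag{7}$$

where opt is max or min. For $k=2,\dots,d$, form the window

$$W_{ik}=\{t_1,\ t_{k-1},\ t_k,\ h_{k-1},\ h_k\}.$$

Its constraint is the equation for $h_k$ in (6). We add the equation for $h_1$ when $k=2$, and equation (7) when $k=d$. We call the $4d$ scalar variables in these windows the *variables at $i$*.

Every window has at most nine variables, and there are $O(n)$ variables in all. The vector $v^*$ determines a solution $z^*$ of the local system. A polynomial bound $B$ for $z^*$ can be computed from the data and, in case (ii), from $B_0$.

Now fix any partitions and any feasible $\mu$. The windows $W_{i2},\dots,W_{id}$ form a chain: every variable that $W_{ik}$ shares with an earlier window lies in $W_{i,k-1}$. We may therefore draw a state of $W_{i2}$, and then draw a state of each later window conditionally on its overlap with the preceding one. This defines a joint distribution $\nu_i$ on the cells of all the variables at $i$, with marginals $\mu_{W_{ik}}$. No joint distribution over the whole graph is assumed.

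Give a cell of a variable the *sign* $+1$ if it lies above the corresponding coordinate of $z^*$, and $-1$ if it lies below. Exact and undecided cells have sign $0$. If a cell is not undecided, then any one of its points determines its sign. Write $\sigma_{ij}$ for the sign of the cell of $z_{ij}$. The *weight* of the corner at $i$ of a face $\{i,j,l\}$ is

$$\tfrac12\,|\sigma_{ij}-\sigma_{il}|.$$

For $i\ne0$, these two variables lie together in the face window and in a vertex window. Hence the expected weight of the corner is the same under the face distribution as under $\nu_i$.

**Lemma 2.** *Let $i\ne0$, and consider an outcome of $\nu_i$ that has positive probability and no undecided cell. If all $\sigma_{ij}$ vanish, then all the cells at $i$ are exact. Otherwise the corners at $i$ have total weight at least $2$.*

**Proof.** The outcome restricts to a state of each $W_{ik}$. So each window has a point that lies in the chosen cells and satisfies its constraints. Different windows may use different points, but these points lie on the same side of $z^*$ in every shared coordinate.

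If all the $t_k$ have sign $0$, induction in (6) shows that all the cells are exact.

Suppose that no $t_k$ has sign $-1$ and that some $t_l$ has sign $+1$. By induction and the monotonicity of $g_k$, every coordinate of every $h_k$ has nonnegative sign. Moreover, $h_k^3$ has sign $+1$ for $k\ge l$. At the point of the last window, the left side of (7) is then strictly greater than at $z^*$. This is impossible, since both are zero. The same argument applies with the signs reversed.

Thus, unless all the signs vanish, the cyclic sequence $(\sigma_{ij})_{j\sim i}$ contains both $+1$ and $-1$. Its total variation is then at least $4$. ∎

**Lemma 3.** *Consider a state of a face window with no undecided cell. Either all six signs vanish, or the three corners have total weight $1$ and each vertex of the face has a nonzero outgoing sign in that face.*

**Proof.** The state contains the differences or ratios of three numbers $v'_i,v'_j,v'_l$. On the three vertices put $u=v'-v^*$ in the additive case and $u=\log(v'/v^*)$ in the multiplicative case. Then $\sigma_{ij}$ is the sign of $u_j-u_i$, and likewise for the other pairs.

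If the three values of $u$ are equal, all the signs vanish. If they are distinct, the corner with the middle value has weight $1$ and the others have weight $0$. If exactly two are equal, their corners have weight $1/2$ each and the third has weight $0$. In the last two cases, each value differs from at least one of the others. ∎

The next lemma distributes the faces among the vertices $i\ne0$ so that each receives strictly less than two.

**Lemma 4.** *There are numbers $\lambda_{if}\ge0$, defined for each face $f$ and each vertex $i\ne0$ of $f$, such that*

$$\sum_i\lambda_{if}=1\ \text{ for every }f,\qquad \sum_f\lambda_{if}\le2-\frac2n\ \text{ for every }i\ne0.$$

**Proof.** By the max-flow min-cut theorem, it suffices to show that each nonempty set $T$ of faces is incident with at least $|T|/(2-2/n)$ vertices other than $0$.

Suppose that $T$ is incident with $k+1$ vertices in all, so $2\le k\le n$. The edges of these faces form a simple plane graph in which every member of $T$ is still a face. Euler's formula gives

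$$|T|\le2(k+1)-4\le(2-2/n)\,k.$$

At least $k$ of the vertices differ from $0$. ∎

**Proof of Theorem 2.** Write $a=a(\mu)$. For $i\ne0$, let $p_i$ be the probability under $\nu_i$ that some $\sigma_{ij}$ is nonzero. Let $E$ be the sum of the expected weights of all corners. We estimate $E$ in two ways.

Some cell at $i$ is undecided with probability at most $4d_ia$. By Lemma 2, the corners at $i$ contribute at least $2p_i-8d_ia$ to $E$. The corners at vertex $0$ contribute a nonnegative amount. Since $\sum_i d_i\le6n$,

$$E\ge2\sum_ip_i-48na. \tag{8}$$

In a face $f$, some cell is undecided with probability at most $6a$, and the total weight never exceeds $3$. Let $i\ne0$ be a vertex of $f$. The probability that $i$ has a nonzero outgoing sign in $f$ is the same under the face distribution as under $\nu_i$, so it is at most $p_i$. By Lemma 3, the corners of $f$ contribute at most $p_i+18a$. Average this bound over $i$ with the weights $\lambda_{if}$, and sum over the $2n-2$ faces. This gives

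$$E\le\Big(2-\frac2n\Big)\sum_ip_i+36na. \tag{9}$$

From (8) and (9),

$$\sum_ip_i\le42n^2a.$$

By Lemma 2, a variable at $i$ fails to be exact with probability at most $p_i+4d_ia\le(42n^2+4n)a$.

The only other variables are the $z_{0j}$. Each shares a face window with $z_{j0}$. If the cell of $z_{j0}$ is exact, then the cell of $z_{0j}$ is exact or undecided. Consequently

$$b(\mu)\le(42n^2+4n+1)\,a\le50n^2a.$$

This is condition (4). By Theorem 1 we obtain $z^*$ in polynomial time, and we recover $v^*$ along a spanning tree rooted at $0$. ∎

**Remark.** The algorithm solves $O(nB)$ linear programs, each with $O\big(n(n^3B)^9\big)$ variables. We have not tried to reduce this bound, and we make no claim of practical efficiency.

## 4. THE CASE OF A SIGNED HIDDEN MINKOWSKI MATRIX

Let $X$ and $Y$ be $n\times n$ Z-matrices with nonnegative row sums. A *row mixture* is a matrix whose $i$-th row is, for each $i$, the $i$-th row of $X$ or of $Y$. We assume that

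$$\text{every row mixture is nonsingular.} \tag{10}$$

A row mixture is diagonally dominant with nonnegative diagonal, so under (10) its determinant is positive. Each principal minor of $YX^{-1}$ is the determinant of a row mixture divided by $\det X$. Thus $YX^{-1}$ is hidden Minkowski, and the matrix (2) is a P-matrix for every $S$.

Define a graph $G(X,Y)$ on $\{0,1,\dots,n\}$ as follows. Distinct indices $i,j\ge1$ are adjacent if one of $X_{ij},X_{ji},Y_{ij},Y_{ji}$ is nonzero. An index $i$ is adjacent to $0$ if the $i$-th row of $X$ or of $Y$ has positive sum.

**Theorem 3.** *Let $X$ and $Y$ be Z-matrices with nonnegative row sums that satisfy (10), and suppose that $G(X,Y)$ is planar. Given $X$, $Y$, any diagonal sign matrix $S$ and any vector $q$, the LCP (1) with $M=SYX^{-1}S$ can be solved in polynomial time.*

For example, $X$ and $Y$ may be monotone five-point discretizations of two elliptic operators on a rectangle, with Dirichlet boundary conditions and no zeroth-order terms. The matrix $S$ specifies at which grid points a maximum is taken and at which a minimum.

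**Proof.** After scaling, we may assume that $X$, $Y$ and $q$ have integer entries of absolute value at most $C$. Put $K=(nC)^n$. Substitute $x=SXv$, so that $y=q+SYv$. Then (1) is equivalent to $F(v)=0$, where

$$F_i(v)=\begin{cases}\max\{-(Xv)_i,\ -q_i-(Yv)_i\}&\text{if }S_{ii}=1,\\[2pt] \min\{-(Xv)_i,\ q_i-(Yv)_i\}&\text{if }S_{ii}=-1.\end{cases}$$

With $v_0=0$ we have

$$-(Xv)_i=\sum_{j\ne0,i}(-X_{ij})(v_j-v_i)+\Big(\sum_{j=1}^nX_{ij}\Big)(v_0-v_i),$$

and similarly for $Y$. All the coefficients are nonnegative. Hence $F_i$ is a rule in the differences $v_j-v_i$ along the edges of any triangulation containing $G(X,Y)$.

For any $v$ and $v'$, we have $F(v)-F(v')=-Z(v-v')$, where each row of $Z$ is a convex combination of the corresponding rows of $X$ and $Y$. By multilinearity, $\det Z$ is a convex combination of determinants of row mixtures, so $\det Z\ge1$. Cramer's rule gives $\|Z^{-1}\|\le K$. Therefore

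$$\|v-v'\|\le K\,\|F(v)-F(v')\|. \tag{11}$$

Since $M$ is a P-matrix, $F$ has a zero $\bar v$. It solves a linear system whose matrix is a row mixture. So $\|\bar v\|\le KC$, and its coordinates have denominators at most $K$.

Take $\varepsilon=1/(10nCK^4)$. Use Theorem 2(i) to compute the solution $v$ of (5) with the rules $F_i$. Then $\|F(v)\|\le2n\varepsilon\|v\|$, and (11) gives

$$\|v-\bar v\|\le2nK\varepsilon\|v\|\le\tfrac12\|v\|.$$

Hence $\|v\|\le2KC$, and

$$\|v-\bar v\|\le4nCK^2\varepsilon<\frac1{2K^2}.$$

Continued fractions now recover $\bar v$ exactly, and $x=SX\bar v$ solves (1). ∎

**Remark.** For the transposed matrix, planarity is unnecessary. The equation $y=q+M^Tx$ can be written

$$X^TSy-Y^TSx=X^TSq.$$

For each $i$ with $S_{ii}=-1$, exchange $x_i$ with $y_i$, and exchange the $i$-th rows of $X$ and $Y$. The left side becomes $\tilde X^T\tilde y-\tilde Y^T\tilde x$, where $\tilde X$ and $\tilde Y$ again satisfy (10). The new LCP has the matrix $(\tilde Y\tilde X^{-1})^T$, and so it is solved in at most $n$ pivots by [21, Theorem 3].

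## 5. ON GAMES PLAYED ON PLANAR GRAPHS

A *mean payoff game* is played on a finite directed graph with integer arc weights $w$, in which every vertex has an outgoing arc. Each vertex belongs to one of two players, Max and Min, and its owner chooses the next arc. Max wishes to maximize the long-run average weight, and Min to minimize it. A strategy is *positional* if it fixes one arc at each of the player's vertices. Every vertex has a value, which is the mean weight of a simple cycle, and both players have positional strategies that are optimal from all vertices [9, 27].

In a *parity game* the vertices carry nonnegative integer priorities instead. Max wins if the largest priority visited infinitely often is even. We call a game planar if its underlying undirected graph is planar.

**Theorem 4.** *The values and optimal positional strategies of a planar mean payoff game, with weights given in binary, can be computed in polynomial time. The winner from each vertex of a planar parity game can be determined in polynomial time.*

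Call a mean payoff game *reduced* if it has no loops, no two arcs join the same pair of vertices, and no simple cycle has weight zero. In such a game no value is zero. We say that Max wins from a vertex if its value is positive, and that Min wins otherwise.

**Lemma 5.** *Given a reduced planar game, one can in polynomial time either conclude that Max wins from every vertex, or find a nonempty set of vertices from which Min wins.*

**Proof.** Let the vertices be $1,\dots,n$, and let the integer $C\ge1$ bound the absolute values of the weights. Add an isolated vertex $0$ and complete the underlying graph to a triangulation. Put

$$H=nC,\qquad \eta=\frac1{2n},\qquad \varepsilon=\frac1{8n^3H}.$$

Let $T_i$ be the maximum or the minimum, according to the owner of $i$, of $w_{ij}+v_j-v_i$ over the arcs $(i,j)$ of the game. Let

$$J_i=\min_{j\sim i}\,(H+v_j-v_i),\qquad \varphi_i=\min(T_i,J_i).$$

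In effect, Min may jump along any edge of the triangulation at the price $H$. This is a planar substitute for the retreat arcs of [2]. Compute the additive solution $v$ of (5) by Theorem 2(i).

At this solution $\varphi_i\le\eta$ for every $i$. This is clear if $J_i\le0$. Otherwise $v_j-v_i>-H$ for all $j\sim i$, and (5) gives $\varphi_i\le\varepsilon nH\le\eta$.

Form a directed graph $D$ on $\{0,\dots,n\}$ as follows.

* If $J_i\le\eta$, give $i$ a single arc of weight $H$, called a *jump*, to a neighbor attaining $J_i$.
* Otherwise $T_i\le\eta$. Give $i$ all its game arcs if it belongs to Max, and one game arc attaining $T_i$ if it belongs to Min.

Vertex $0$ has no outgoing arc. Every arc $(i,j)$ of $D$ satisfies

$$\operatorname{weight}(i,j)+v_j-v_i\le\eta. \tag{12}$$

So every simple cycle of $D$ has weight at most $1/2$. A simple cycle containing a jump would have weight at least $H-(n-1)C\ge1$. Hence every simple cycle of $D$ consists of game arcs. Its weight is a nonzero integer, and so is negative.

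Suppose first that some vertex has no path to $0$ in $D$. Then $D$ has a strong component, not containing $0$, which no arc leaves. Every arc in this component lies on a simple cycle, so none is a jump. Max therefore cannot leave the component, and Min can stay in it by using the arcs of $D$. All its simple cycles are negative, so Min wins from each of its vertices.

Suppose instead that every vertex has a path to $0$ in $D$. Summing (12) along a simple path gives $v_i\ge-nC-\tfrac12\ge-2nH$. By (5),

$$\min(T_i,J_i)\ge-2n\varepsilon\|v\|. \tag{13}$$

Thus $v_i\le v_j+H+2n\varepsilon\|v\|$ whenever $i\ne0$ and $j\sim i$. Summing along a path to $0$ in the triangulation gives $v_i\le nH+\tfrac12\|v\|$. Together the two bounds imply $\|v\|\le2nH$.

Now (13) yields $T_i\ge-\eta$ for all $i$. Let Max choose an arc attaining $T_i$ at each of his vertices. Every simple cycle consistent with this strategy has weight at least $-1/2$, and hence has positive weight. So Max wins from every vertex. ∎

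**Proof of Theorem 4.** Consider first a reduced game. If Lemma 5 returns a set won by Min, remove all the vertices from which Min can force the play into that set. Min wins from these vertices. What remains is a reduced planar game which Min cannot leave, and which Max can leave only for a vertex won by Min. Its winners are therefore the same as in the full game. Repeating this step determines all the winners, using at most one application of Lemma 5 per vertex.

Now take any planar mean payoff game with $N$ vertices, and a threshold $r/s$ with $r,s$ integers and $s>0$. Replace each weight $w$ by

$$(N+1)(sw-r)+1.$$

A simple cycle now has positive weight if its original mean was at least $r/s$, and negative weight otherwise. Subdivide each arc twice, keeping its weight on the first piece and giving the other two weight zero. The resulting game is reduced and planar. Max wins it from an original vertex exactly when the original value is at least $r/s$.

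The values have denominators at most $N$, so binary search finds them in polynomial time. To find an optimal strategy for one player, go through that player's vertices and retain at each a single arc for which all the values stay unchanged. Such an arc exists by positional optimality, and deleting arcs preserves planarity.

Finally, a parity game reduces to a mean payoff game on the same graph [13]. We may assume that the priorities are at most $2N$. Give each arc leaving a vertex of priority $p$ the weight $(-N)^p$. A simple cycle then has positive weight if its largest priority is even, and negative weight if it is odd. ∎

**Remark.** Whether a pair of positional strategies is optimal depends only on comparisons between the means of simple cycles. Each comparison is the sign of an integer linear form in $w$ whose coefficients have absolute sum at most $2N^2$. The preprocessing of Frank and Tardos [10] replaces $w$ by weights that preserve all these signs and have length polynomial in the size of the graph. With it, the algorithm for planar mean payoff games becomes strongly polynomial in their sense.

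A *simple stochastic game* [6] has Max vertices, Min vertices, random vertices with rational transition probabilities, and two absorbing vertices, the *target* and the *losing sink*. Max wishes to maximize the probability of reaching the target, and Min to minimize it. We do not assume that the play stops with probability one.

We use two standard facts [6, 15, 25]. First, the value at each vertex is the max-min of this probability over positional strategies. Second, the same holds if reaching the target at time $\tau$ pays $(1+\beta)^{-\tau}$, where $\beta>0$, and the values of this discounted game satisfy the one-step optimality equations.

**Theorem 5.** *The values of a simple stochastic game can be computed exactly in polynomial time if its graph, with the losing sink deleted and the target retained, is planar.*

**Proof.** Subdivide any loops at the nonabsorbing vertices, which does not change the values. Number the target $0$ and the nonabsorbing vertices $1,\dots,n$. Complete the underlying simple graph on $\{0,\dots,n\}$ to a triangulation. Let $Q$ be a common denominator of the probabilities, and put

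$$K=(nQ)^n,\qquad \beta=\frac1{5K^3},\qquad \varepsilon=\frac{\beta}{5nK^2}.$$

Let $\bar v$ be the vector of values and $v^\beta$ the vector of discounted values.

Fix a pair of positional strategies, and let $R$ be the set of nonabsorbing vertices from which the target can then be reached. Cramer's rule, applied on $R$, shows that the probabilities of reaching the target have denominators at most $K$. From any vertex of $R$, the target is reached within $n$ steps with probability at least $Q^{-n}$. So the expected time spent in $R$ is at most $nQ^n\le K$. Since $1-(1+\beta)^{-\tau}\le\beta\tau$, discounting changes the payoff by at most $\beta K$. Taking the max-min, we find that the coordinates of $\bar v$ have denominators at most $K$, and that

$$\|\bar v-v^\beta\|\le\beta K. \tag{14}$$

For $v\ge0$, let $T_i(v)$ be the maximum, minimum or expectation of $v$ over the successors of $i$, according to the type of $i$. Here the losing sink has value $0$. On nonnegative vectors $(v_0,\dots,v_n)$, this function agrees with a term, in the sense of Section 3, whose additive constants are zero. Indeed, it is identically zero at a Min vertex with an arc to the sink and at a vertex whose only successor is the sink, and in all other cases the sink can be omitted. With $v_0=1$ we have $(1+\beta)v_i^\beta=T_i(v^\beta)$.

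Consider the equations

$$(1+\beta)v_i=T_i(v)+\varepsilon\sum_{j\sim i}v_j\quad(i=1,\dots,n),\qquad v_0=1. \tag{15}$$

Since $n\varepsilon<\beta$, the right side divided by $1+\beta$ is a contraction of $[0,1]^n$ into itself. So (15) has a solution $v$ in this cube. It is positive because the triangulation is connected. It solves a strictly diagonally dominant linear system formed from the data, so it is rational of polynomial length.

Dividing the $i$-th equation by $v_i$ gives the multiplicative case of (5), with the rule $\varphi_i=T_i-(1+\beta)$. Thus Theorem 2(ii) computes $v$ in polynomial time.

Each $T_i$ is nonexpansive in the maximum norm, so

$$(1+\beta)\|v-v^\beta\|\le\|v-v^\beta\|+n\varepsilon.$$

Together with (14), this gives

$$\|v-\bar v\|\le\frac{n\varepsilon}{\beta}+\beta K=\frac{2}{5K^2}<\frac1{2K^2}.$$

Continued fractions recover $\bar v$. ∎

Theorem 5 allows any number of losing sinks, since they can be identified and then deleted. It also allows several targets on a common face, since they can be merged without destroying planarity.

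Our argument does not cover targets scattered arbitrarily over the plane, or planar discounted games with rewards on all arcs. The reason can be seen in Lemma 4. There are $2n-2$ faces, while each of the $n$ vertices carrying an equation accounts for two units of weight. A second vertex without an equation uses up this margin. Whether condition (4) can be established for these problems by another choice of variables and windows is a question that we leave open.
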